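# Beyond ConquerNet: Bandwidth Limits for Convex Smoothed Quantile ReLU Networks with Several Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolution-smoothed quantile networks attain the minimax rate $\psi_n=n^{-2s/(2s+d)}$, up to logarithms, when the bandwidth satisfies $h^4\lesssim\psi_n$. We ask how far this condition can be relaxed if the loss stays convex but the network has $k$ outputs. For $s>d/2$ and an unrestricted noise scale, we prove that no convex smoothing improves its exponent, for any $k$. The lower bound applies to fully connected networks with arbitrary designs, at all but a vanishing fraction of widths. It holds even when the prediction has no second-order bias. In the other direction, we construct a jointly convex loss with two outputs whose bias is smaller than every power of $h$. If the noise scale is Besov smooth, this loss attains the minimax rate up to logarithms with $h=n^{-a}$, for every $a>0$. Linear quantile regression lies between these cases: its best possible bias is exactly of order $h^{2k}$.

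## 1 Introduction

Quantile regression estimates the conditional $\tau$-quantile $f^*$ of a response $Y$ given $X\in[0,1]^d$, usually by minimizing the check loss $\rho_\tau(t)=\max\{\tau t,(\tau-1)t\}$. Convolving $\rho_\tau$ with a nonnegative kernel of bandwidth $h$ gives a convex loss with curvature $O(1/h)$. Luo, Wu and Wu (2026) train ReLU networks with this loss and call the estimator ConquerNet. They prove that its squared error over Besov classes is of order
$$\psi_n:=n^{-2s/(2s+d)},$$
up to logarithms, provided that $h^4\lesssim\psi_n$.

The exponent of this rate is optimal, so the main room for improvement is the bandwidth. The condition on $h$ forces the curvature to grow like $\psi_n^{-1/4}$, which works against the purpose of smoothing.

With one output, the obstruction is a bias of order $h^2$. Extra outputs are cheap, however, and they can cancel this bias while the loss remains convex. For example, two outputs can be trained at bandwidths $h$ and $2h$ and then extrapolated. We study the limits of this approach for a general class of jointly convex losses.

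### 1.1 Related work

Smoothed quantile regression goes back to Horowitz (1998). Fernandes, Guerre and Horta (2021) introduced convolution smoothing and computed its bias in linear models. They noted that higher-order kernels, also used by Kaplan and Sun (2017), need not give a convex objective. He, Pan, Tan and Zhou (2023) avoid the nonconvex problem by following a convex fit with a one-step higher-order correction. These works and Luo et al. (2026) are the closest to ours. We know of no earlier convex smoothing of infinite order, and of no lower bound for smoothings with several outputs.

Several ingredients have precedents. Auxiliary outputs are a standard device in elicitation (Fissler and Ziegel, 2016; Finocchiaro, Frongillo and Waggoner, 2021). Extrapolation over bandwidths is classical (Schucany and Sommers, 1977). Wu, Zhang and Ré (2020) study how tasks interfere in a shared module of limited capacity. Yarotsky (2017) derives approximation lower bounds from VC-dimension bounds. Our lower bound ends with the same kind of counting, but builds its sign patterns by running the estimator repeatedly on data generated from its own output.

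### 1.2 Contributions

(i) We prove a lower bound for networks trained with any convex smoothing and any number of outputs. For $s>d/2$, it shows that the exponent in the condition $h^4\lesssim\psi_n$ is optimal.

(ii) We construct a convex smoothing of infinite order with two outputs. When the noise scale is regular, it lowers the required curvature from $\psi_n^{-1/4}$ to an arbitrarily small power of $n$.

(iii) For linear models, we show that $k$ outputs permit order $2k$ and no more. Thus Richardson extrapolation is optimal among convex smoothings.

Section 2 defines the losses and estimators. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Preliminaries

Fix $\tau\in(0,1)$. We write an output vector as $u=(\theta,\zeta)\in\mathbb R\times\mathbb R^{k-1}$ and set $\mathbf e=(1,0,\dots,0)^\top$.

**Definition 2.1 (Convex smoothing).** Let $Z=[-z_0,z_0]^{k-1}$ with $z_0>0$. A *convex smoothing with $k$ outputs* is a pair of $C^\infty$ functions $\Phi:\mathbb R\times Z\to\mathbb R$ and $\gamma:Z\to\mathbb R$ with the following properties.

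- **(S1)** $\Phi$ is convex. Its Hessian, and each derivative of its Hessian, decays faster than every power of $|t|$, uniformly in $z$. The matrix $\int\nabla^2\Phi(t,z)\,dt$ is positive definite for every $z\in Z$.
- **(S2)** For some $w\in\mathbb R^k$ with $w_1=1$, the gradient $\nabla\Phi(t,z)$ tends to $-\tau w$ as $t\to-\infty$ and to $(1-\tau)w$ as $t\to\infty$.
- **(S3)** $\int t\,\nabla^2\Phi(t,0)\mathbf e\,dt=0$ and $\gamma(0)=0$.

At bandwidth $h$, the loss and the prediction are
$$\ell_h(u,y)=h\,\Phi\Big(\frac{u-y\mathbf e}{h}\Big),\qquad \Gamma_h(u)=\theta+h\gamma(\zeta/h).$$

Condition (S2) gives the loss the slopes of the check loss, and (S3) centers it. The loss is convex in $u$, with gradient $O(1)$ and Hessian $O(1/h)$. For $k=1$ it is the ConquerNet loss with a smooth, rapidly decaying kernel, such as the Gaussian. Extrapolation over $k$ bandwidths is another example (Appendix A.4).

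Let $\mathcal N_k(W,L)$ be the class of fully connected ReLU networks $\mathbb R^d\to\mathbb R^k$ with $L$ hidden layers of width $W$, an affine output layer and unrestricted weights. Bartlett, Harvey, Liaw and Mehrabian (2019) bound the pseudo-dimension by
$$\operatorname{Pdim}\mathcal N_1(W,L)\le CW^2L^2\log(WL),\qquad L\ge2. \tag{1}$$

Fix $B\ge2$, and let $\Pi$ denote coordinatewise clipping to the box $D_h=[-2B,2B]\times hZ$. Given $n\ge3$ i.i.d. observations, let $\hat u\in\mathcal N_k(W,L)$ be any measurable choice that minimizes
$$\frac1n\sum_{i=1}^n\ell_h\big(\Pi u(X_i),Y_i\big)$$
to within $1/n$. The estimator and its worst-case risk over a model $\mathcal Q$ are
$$\hat f=\Gamma_h(\Pi\hat u),\qquad \mathcal R(\mathcal Q)=\sup_{P\in\mathcal Q}\mathbb E\|\hat f-f^*\|^2,$$
where $\|\cdot\|$ is the $L^2(P_X)$ norm.

We write $|\cdot|$ for the Euclidean norm. Constants $c,C,h_0$ may depend on the smoothing and the model parameters, but not on $n$, $h$ or $W$. We always take $h\le h_0$.

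## 3 Theory

We work in a location-scale model, the form used in the simulations of Luo et al. (2026).

**Assumption 1.** $Y=f^*(X)+\sigma(X)\varepsilon$, where $X$ has any law on $[0,1]^d$ and $\sigma$ is measurable with values in $[1/2,2]$. The noise $\varepsilon$ is independent of $X$. Its distribution function $F$ is fixed, has bounded derivatives of all orders, and satisfies $F(0)=\tau$ and $F'(0)>0$.

**Assumption 2.** $f^*\in\mathcal B$, the set of continuous $f$ with $\|f\|_\infty\le B$ and $\|f\|_{B^s_{p,q}([0,1]^d)}\le B$. Here $1\le p,q\le\infty$ and $s>d/p$.

Let $\mathcal P$ be the resulting model, and let $\mathcal P_{\rm reg}\subset\mathcal P$ be the submodel in which $\sigma\in\mathcal B$ as well.

### 3.1 General lower bound

**Theorem 3.1.** *Fix a convex smoothing with any number of outputs, and suppose $F''(0)\ne0$. There is $c>0$ such that the following holds for all $L\ge2$ and $\bar W\ge1$. Take integers $V\ge\operatorname{Pdim}\mathcal N_1(\bar W,L)$ and $1\le J\le V$, and put*
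$$\Delta=J^{2s/d-1}\,V^{-2s/d}.$$
*If*
$$\frac{V\log n}{n}\le\Delta\le\frac{c\,h^4}{J^4}, \tag{2}$$
*then $\mathcal R(\mathcal P)\ge c\Delta$ for all but at most $J-1$ of the widths $W\le\bar W$.*

**Corollary 3.2.** *Suppose also that $s>d/2$. Fix $L\ge2$ and let $\bar W\asymp n^{d/(4s+2d)}$. For every $a>0$ there is $b>0$ such that, if $h^4\ge n^a\psi_n$ and $n$ is large, then*
$$\mathcal R(\mathcal P)\ge n^b\psi_n$$
*for all but $o(\bar W)$ of the widths $W\le\bar W$.*

**Remark 3.1.** Gaussian noise satisfies $F''(0)\ne0$ whenever $\tau\ne1/2$. The condition $s>d/2$ is automatic for $p\le2$. This includes the range in which networks outperform linear estimators (Suzuki, 2019).

The theorem does not rest on bias in the prediction. Convexity displaces the population minimizer by order $h^2$ in some direction, and a well-designed loss steers this displacement into the auxiliary outputs. But the displacement varies with $\sigma(x)$, and the network spends its capacity on fitting it. Too little capacity is then left for $f^*$.

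### 3.2 A convex smoothing of infinite order

**Theorem 3.3.** *Let $L$ be a sufficiently large constant and let $W\asymp n^{d/(4s+2d)}$.*

*(a) Every convex smoothing satisfies $\mathcal R(\mathcal P)\le C(\psi_n\log^2n+h^4)$.*

*(b) There is a convex smoothing with two outputs, depending only on $\tau$, such that for every $r>0$,*
$$\mathcal R(\mathcal P_{\rm reg})\le C\psi_n\log^2n+C_rh^r.$$

Part (a) is the analogue of Theorem 3.1 of Luo et al. (2026) in our setting. It shows that the threshold in Corollary 3.2 is sharp. Part (b) allows $h=n^{-a}$ for any $a>0$.

The loss in (b) is the sum of an ordinary smoothed check loss and a small multiple of a nonconvex loss of infinite order. We find coordinates on the output space in which this sum is convex for every $y$ simultaneously.

**Remark 3.2.** The second output is necessary in (b). If $k=1$ and $F''(0)\ne0$, Lemmas A.1 and A.2 with $f^*=0$ and $\sigma=1$ give $\mathcal R(\mathcal P_{\rm reg})\ge ch^4-C\psi_n\log^2n$.

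**Remark 3.3.** Convexity is necessary in Theorem 3.1. A nonconvex loss with one output attains the bound in (b) over all of $\mathcal P$; see the end of Appendix A.3.

### 3.3 Exact order in linear models

Now suppose that $f^*$ is affine. Let $u_h$ minimize the population loss among affine maps that send the support of $X$ into $D_h$. The smoothing bias is $\|\Gamma_h(u_h)-f^*\|$. Write $F_x$ for the distribution function of $Y-f^*(x)$ given $X=x$; we no longer impose Assumptions 1 and 2.

**Theorem 3.4.** *Let $k\ge1$.*

*(a) There is a linear model with $k$ binary covariates and analytic conditional densities in which every convex smoothing with $k$ outputs satisfies*
$$\liminf_{h\to0}h^{-2k}\,\|\Gamma_h(u_h)-f^*\|>0.$$

*(b) Suppose that $X$ is bounded with nonsingular covariance, $|f^*(X)|\le B$ and $\inf_xF_x'(0)>0$. Suppose also that the $F_x$ have uniformly bounded derivatives up to order $2k+1$. Then Richardson extrapolation over $k$ bandwidths is a convex smoothing with bias $O(h^{2k})$.*

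Part (b) is the classical extrapolation argument, included to show that (a) is sharp.

## 4 Discussion

The value of extra outputs depends on whether the features are learned. With fixed features, each output gains two orders of bias. With learned features, one extra output gains every order if the noise scale is regular. If the scale is unrestricted, no number of outputs improves the bandwidth exponent. Bias corrections for linear quantile regression therefore need not carry over to networks with shared hidden layers.

Theorem 3.1 uses finitely supported designs and unrestricted weights. This is the setting of Theorem 3.2 of Luo et al. (2026), with clipping in place of their sup-norm constraint. We do not prove the lower bound for their sparse class with bounded weights and a bounded design density. We also leave open the range $s\le d/2$, the exceptional widths, and profiles $\Phi$ that vary with $h$.

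## Appendix A: Proofs

Population losses are centered by subtracting $\ell_h(0,Y)$, so no moments of $Y$ are needed. Define
$$H=\int\nabla^2\Phi(t,0)\,dt,\qquad A=\int t^2\,\nabla^2\Phi(t,0)\,dt.$$
By (S1), $H$ is positive definite. So is $A$: the integrand is positive semidefinite, so $v^\top Av=0$ would force $v^\top Hv=0$.

Suppose $Y-y_0$ has a smooth distribution function $F$, and let $R(u)=\mathbb E\ell_h(u,Y)$. By (S2),
$$\nabla\Phi(t',z)=\int(\mathbf 1\{t\le t'\}-\tau)\,\nabla^2\Phi(t,z)\mathbf e\,dt.$$
At $u=y_0\mathbf e+h(a,z)$, Fubini's theorem and a change of variables give, respectively,
$$\nabla R(u)=\int\big[F(h(a-t))-\tau\big]\nabla^2\Phi(t,z)\mathbf e\,dt,\qquad 
\nabla^2R(u)=\int F'(h(a-t))\,\nabla^2\Phi(t,z)\,dt. \tag{3}$$

### A.1 Auxiliary Lemmas

**Lemma A.1.** *Let $F$ be as in Assumption 1. There is a $C^\infty$ curve $\mathsf v:[0,2h_0]\to\mathbb R^k$ with*
$$\mathsf v(0)=0,\qquad \mathsf v'(0)=-\frac{F''(0)}{2F'(0)}H^{-1}A\mathbf e$$
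*and the following property. For $|y_0|\le B$ and $\sigma\in[1/2,2]$, the function $R(u)=\mathbb E\ell_h(u,y_0+\sigma\varepsilon)$ is stationary at $u^*=y_0\mathbf e+h\mathsf v(h/\sigma)\in D_h$, and*
$$c|u-u^*|^2\le R(u)-R(u^*)\le C|u-u^*|^2\qquad(u\in D_h). \tag{4}$$

*Proof.* Put $\eta=h/\sigma$ and $v=(a,z)$. By (3), $\nabla R(y_0\mathbf e+hv)=\eta\,G(v,\eta)$, where
$$G(v,\eta)=\int(a-t)\Big[\int_0^1F'(r\eta(a-t))\,dr\Big]\nabla^2\Phi(t,z)\mathbf e\,dt.$$
This map is $C^\infty$ near $(0,0)$, and $G(0,0)=0$ by (S3). Letting $\eta\to0$ in the Hessian formula of (3) gives $\partial_vG(0,0)=F'(0)H$. Direct differentiation gives $\partial_\eta G(0,0)=F''(0)A\mathbf e/2$. The implicit function theorem yields $\mathsf v$. Since $u^*-y_0\mathbf e=O(h^2)$, the point $u^*$ is interior to $D_h$.

By (3), $\nabla^2R$ is bounded on $D_h$ and equals
$$\sigma^{-1}F'(0)\int\nabla^2\Phi(t,\zeta/h)\,dt+O(|\theta-y_0|+h).$$
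It is therefore at least $cI$ where $|\theta-y_0|\le c$, and it is positive semidefinite everywhere. Since $D_h$ has bounded diameter, a fixed initial fraction of the segment from $u^*$ to any $u\in D_h$ lies in that region. Taylor's formula with integral remainder gives (4). ∎

From now on, $u^*(x)=f^*(x)\mathbf e+h\mathsf v(h/\sigma(x))$.

**Lemma A.2.** *If $P\in\mathcal P$ and $V\ge\operatorname{Pdim}\mathcal N_1(W,L)$, then*
$$\mathbb E\|\Pi\hat u-u^*\|^2\le C\Big(\inf_{u\in\mathcal N_k(W,L)}\|u-u^*\|^2+\frac{V\log n}{n}\Big),$$
*where $C$ does not depend on $L$.*

*Proof.* We use the offset symmetrization of Liang, Rakhlin and Sridharan (2015). Let
$$l_u(x,y)=\ell_h(\Pi u(x),y)-\ell_h(u^*(x),y).$$
The loss is Lipschitz, so (4) gives a constant $\kappa$ with $|l_u|\le\kappa$ and $Pl_u^2\le\kappa Pl_u$. Put $\tilde l_u=2l_u-l_u^2/(2\kappa)$, so that $|\tilde l_u|\le3|l_u|$. With $P_n$ the empirical measure,
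$$Pl_u-2P_nl_u\le2(P-P_n)l_u-\kappa^{-1}Pl_u^2=(P-P_n)\tilde l_u-\frac{1}{2\kappa}(P+P_n)l_u^2.$$
A ghost sample and independent Rademacher signs $\epsilon_i$ give, with $\nu=1/(18\kappa)$,
$$\mathbb E\sup_u(Pl_u-2P_nl_u)\le\frac2n\,\mathbb E\sup_u\sum_i\big[\epsilon_i\tilde l_u(X_i,Y_i)-\nu\tilde l_u(X_i,Y_i)^2\big].$$

On $n$ points, a bounded class of pseudo-dimension at most $V$ has a sup-norm $\delta$-cover of size at most $(Cn/\delta)^V$ (Anthony and Bartlett, 1999, Theorem 12.2). Clipping does not increase the pseudo-dimension. Applying this to each output with $\delta=1/n$ reduces the supremum, at cost $O(1)$, to a maximum over $(Cn^2)^{kV}$ vectors.

For every fixed vector $(a_i)$ we have $\mathbb E\exp\{2\nu\sum_i(\epsilon_ia_i-\nu a_i^2)\}\le1$. Hence the last display is at most $CV\log n/n$. For any $u$ it follows that
$$\mathbb E\,Pl_{\hat u}\le2Pl_u+2/n+CV\log n/n.$$
Now apply (4) and $|\Pi u-u^*|\le|u-u^*|$. ∎

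For an integrable function $g$, write $\bar g(t)=\int_{-\infty}^tg$.

**Lemma A.3.** *There are Schwartz functions $K,g$ and constants $\kappa,c_1,C_1>0$ such that:*

1. *$\int K=1$ and $\int t^jK(t)\,dt=0$ for all $j\ge1$;*
2. *$g$ is a positive probability density with mean zero, and $|g'|\le g$;*
3. *$|K|\le C_1g$ and $K+\kappa(\bar K-\bar g)\ge c_1g$.*

*Proof.* Let $\varphi$ be the logistic density. Since $|\varphi'|\le\varphi$, any convolution $f$ of $\varphi$ with a finite positive measure satisfies $|f'|\le f$. A shift by $a$ therefore changes $f$ by a factor of at most $e^{|a|}$. The function $\varpi(t)=\log(1+e^{-|t|})$ satisfies $\varpi''=\varphi-\delta_0$ and $0<\varpi\le4\varphi$.

Every real sequence is the moment sequence of a Schwartz function supported in $[0,\infty)$ (Durán, 1989). Choose such a function $\omega$ with moments $1,0,0,\dots$. Let $\mathcal E$ be the probability density proportional to $|\omega''|+|\omega'''|$, and let $\mu$ be its mean. Put $\mathcal T(t)=\mathbf 1\{t\ge0\}\int_t^\infty\mathcal E$. Then
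$$|\omega'|+|\omega''|\le C\mathcal T,\qquad|\omega''|\le C\mathcal E.$$

For $N\ge2$, write $\omega_N=\omega(\cdot/N)/N$, $\mathcal E_N=\mathcal E(\cdot/N)/N$ and $Q=\varphi*\mathcal T(\cdot/N)$. Define
$$K=\varphi+\omega_N-\omega_N*\varphi=\varphi-\omega_N''*\varpi,\qquad 
g=\Big[\Big(1-\frac1N\Big)\varphi+\frac1N\,\varphi*\mathcal E_N\Big](\cdot+\mu).$$
The functions $\omega_N*\varphi$ and $\varphi$ have the same moments, which gives property 1. Property 2 is immediate. Also,
$$|K|\le\varphi+CN^{-2}\varphi*\mathcal E_N\le C_1g.$$

Since $Q'=\varphi-\varphi*\mathcal E_N$, we have $\bar g=(\bar\varphi-Q/N)(\cdot+\mu)$. The shift bound and $|Q'|\le Q$ then give
$$\bar g\le\bar\varphi+\mu e^\mu\varphi-e^{-\mu}Q/N,\qquad g\le e^\mu(\varphi+Q/N).$$
Moreover, $\bar K=\bar\varphi-\omega_N'*\varpi$, so $|K-\varphi|+|\bar K-\bar\varphi|\le CN^{-2}Q$ with $C$ independent of $N$. Taking $\kappa=1/(2\mu e^\mu)$ yields
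$$K+\kappa(\bar K-\bar g)\ge\frac\varphi2+\Big(\frac{\kappa e^{-\mu}}{N}-\frac{C}{N^2}\Big)Q.$$
For a large fixed $N$, the right side is at least $c_1g$. ∎

### A.2 Proof of Theorem 3.1 and Corollary 3.2

We show that small risk at $J$ different widths would let a single network store more random signs than its pseudo-dimension permits.

**Step 1: parameters.** Put $M=\lceil20V/J\rceil$ and $m=JM$. Choose $M$ grid points $x_1,\dots,x_M\in(1/2,1)^d$ with spacing of order $M^{-1/d}$. Around them place disjoint rescaled copies of a smooth bump, supported in $(1/2,1)^d$ and of height $\varrho=c_0M^{-s/d}$.

For $\chi\in\{\pm1\}^M$, let $f_\chi$ be the signed sum of the bumps, so that $f_\chi(x_i)=\varrho\chi_i$. Its modulus of smoothness of order $r=\lfloor s\rfloor+1$ at scale $t$ is at most $C\varrho\min\{1,(M^{1/d}t)^r\}$. Hence $f_\chi\in\mathcal B$ for small $c_0$. Note that $\varrho^2/J\asymp\Delta$.

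A large constant $\beta$ and a small constant $\delta\le1$ will be chosen in Step 4. The constants $C$ below do not depend on them. Set $\lambda=\beta\sqrt J\varrho$. If $c$ is small enough in terms of $\beta$ and $\delta$, then (2) implies
$$4\lambda\le h^2,\qquad\frac{\lambda^4}{h^2}\le\frac{\delta\varrho^2}{J},\qquad\frac{V\log n}{n}\le\frac{C\varrho^2}{J}. \tag{5}$$

Suppose, for a contradiction, that $\mathcal R(\mathcal P)\le\delta\varrho^2/J$ at $J$ widths $W_1<\dots<W_J\le\bar W$. Put $u_0=h\mathsf v(h)$ and $\xi=\mathsf v'(h)$. Since $F''(0)\ne0$ and $A$ is positive definite, Lemma A.1 gives $|\xi|\asymp1$.

**Step 2: making room.** Let $b\in\mathcal N_1(W,L)$. We claim that some $\tilde b\in\mathcal N_1(W+1,L)$ satisfies
$$\tilde b(x)=b(2x)\ \text{ on }[0,1/2]^d,\qquad\tilde b(x_i)=0\ \text{ for all }i. \tag{6}$$

To see this, double the first-layer weights. Add a neuron to each of the first $L-1$ hidden layers to carry $(x^{(1)}-1/2)_+$, where $x^{(1)}$ is the first coordinate. Replace the output bias by an extra constant neuron in the last hidden layer. Finally, feed a large negative multiple of $(x^{(1)}-1/2)_+$ into every neuron of that layer. This switches the layer off at each $x_i$ and changes nothing on $[0,1/2]^d$.

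**Step 3: one round.** We construct random networks $b_t\in\mathcal N_1(W_t,L)$ for $t=1,\dots,J$. Round $t$ activates $M$ new indices $(t,1),\dots,(t,M)$. In round $t$, an index $(j,i)$ with $j\le t$ sits at the point $2^{j-t}x_i$. These points are distinct, and those with $j<t$ lie in $[0,1/2]^d$.

Some indices will be deleted permanently. At every index still active after round $t$, we maintain
$$b_t(2^{j-t}x_i)=\epsilon_j\chi_{j,i}+S_t(j,i),\qquad|S_t(j,i)|\le\tfrac12. \tag{7}$$
Here the $\chi_{j,i}$ and $\epsilon_j$ are independent uniform signs, and the errors $S_t\in\mathbb R^m$ are defined below, with $S_0=0$.

In round $t$, obtain $\tilde b\in\mathcal N_1(W_t,L)$ from $b_{t-1}$ by (6), or take $\tilde b=0$ if $t=1$. Draw $\chi_t$. Consider the law under which $X$ is uniform on the active points, including the new ones, and
$$f^*=f_{\chi_t},\qquad\frac1{\sigma(x)}=1+\frac{\lambda\tilde b(x)}{h^2}\quad\text{on the support}.$$
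On the support $|\tilde b|\le2$, so this law belongs to $\mathcal P$ by (5). Expanding $\mathsf v$ at $h$ gives, on the support,
$$u^*=u^\circ+O(\lambda^2/h),\qquad u^\circ:=f^*\mathbf e+u_0+\lambda\tilde b\,\xi.$$

Run the estimator of width $W_t$ on a fresh sample from this law. The network $u_0+\lambda\tilde b\xi$ belongs to $\mathcal N_k(W_t,L)$. It agrees with $u^\circ$ at the old points and differs from it by $\varrho$ at the $M$ new ones. The support has at most $m$ points, all of equal mass. Lemma A.2 and (5), applied conditionally on the past and on $\chi_t$, therefore give
$$\mathbb E\sum_{\text{active}}|\Pi\hat u-u^\circ|^2\le C\Big(M\varrho^2+\frac{m\lambda^4}{h^2}+\frac{mV\log n}{n}\Big)\le CM\varrho^2. \tag{8}$$

Call an active index *good* if $|\Pi\hat u-u^\circ|\le\lambda$ at its point, and delete the others. By (8), this deletes at most $CM/(\beta^2J)$ indices in expectation. At a good point, $\Pi\hat u=f^*\mathbf e+O(h^2)$ is interior to $D_h$, so $\Pi\hat u=\hat u$ there.

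Define two scalar functions:
$$f_1=\Gamma_h(u_0)+\nabla\Gamma_h(u_0)^\top(\hat u-u_0),\qquad f_2=\frac{\xi^\top(\hat u-u_0-f_1\mathbf e)}{\lambda|\xi|^2}.$$
Both are affine functions of $\hat u$, so every linear combination of them lies in $\mathcal N_1(W_t,L)$.

The map $\Gamma_h$ is linear in $\theta$ and has Hessian $O(1/h)$ in $\zeta$. At good points the $\zeta$-part of $\hat u-u_0$ is $O(\lambda)$, so $f_1=\hat f+O(\lambda^2/h)$. The assumed risk bound and (5) now yield
$$\mathbb E\sum_{\text{good}}(f_1-f^*)^2\le C\delta M\varrho^2. \tag{9}$$

Define $U_t,U_t'\in\mathbb R^m$ by $U_t=(f_1-f^*)/\varrho$ and $U_t'=f_2-\tilde b$ at good indices, and by zero elsewhere. Since
$$f_2-\tilde b=\frac{\xi^\top[\hat u-u^\circ-(f_1-f^*)\mathbf e]}{\lambda|\xi|^2},$$
the bounds (8) and (9) give
$$\mathbb E|U_t|^2\le C\delta M,\qquad\mathbb E|U_t'|^2\le\frac{CM}{\beta^2J}. \tag{10}$$

Only now draw $\epsilon_t$, and set
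$$b_t=f_2+\epsilon_tf_1/\varrho,\qquad S_t=S_{t-1}+U_t'+\epsilon_tU_t.$$
At good points, $b_t=\tilde b+\epsilon_tf^*/\varrho+U_t'+\epsilon_tU_t$. We have $f^*=0$ at old points and $\tilde b=0$ at new ones, so the identity in (7) holds. Deleting the indices with $|S_t(j,i)|>1/2$ completes the round.

**Step 4: few indices are deleted.** The sign $\epsilon_t$ is drawn after $U_t$ is determined. Hence each coordinate of $\sum_{r\le t}\epsilon_rU_r$ is a martingale. The Cauchy–Schwarz inequality, Doob's $L^2$ inequality and (10) give
$$\mathbb E\sum_{j,i}\max_tS_t(j,i)^2\le2J\sum_t\mathbb E|U_t'|^2+8\sum_t\mathbb E|U_t|^2\le C(\beta^{-2}+\delta)m.$$
The expected number of deletions of both kinds is thus at most $C(\beta^{-2}+\delta)m$. Choose $\beta$ and $\delta$ so that this is at most $m/20$. With probability at least $1/2$, at most $m/10$ indices are deleted.

**Step 5: counting.** On that event, (7) shows that the signs of $b_J$ at the $m$ fixed points $2^{j-J}x_i$ differ from $(\epsilon_j\chi_{j,i})$ in at most $m/10$ places. The latter vector is uniform on $\{\pm1\}^m$.

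By Sauer's lemma and $m\ge20V$, the class $\mathcal N_1(\bar W,L)$ has at most $(em/V)^V\le e^{0.2m}$ sign patterns on these points. By Hoeffding's inequality, a uniform vector lies within Hamming distance $m/10$ of a given pattern with probability at most $e^{-0.32m}$. Therefore $1/2\le e^{-0.12m}$, which is false because $m\ge20$. This proves Theorem 3.1.

For Corollary 3.2, use (1) to take $V\asymp n\psi_n\log n$. Let $J=\lceil n^{a'}\rceil$, where
$$0<a'<\min\Big\{\frac{ad}{2s+3d},\ \frac{d}{4s+2d}\Big\}.$$
Then $J=o(\bar W)$ and $\Delta\asymp n^{a'(2s/d-1)}\psi_n(\log n)^{-2s/d}$. Both inequalities in (2) hold for large $n$. Any $b$ with $0<b<a'(2s/d-1)$ works. ∎

### A.3 Proof of Theorem 3.3

We use the following result of Yang (2024, Theorem 2.2). If $1\le p,q\le\infty$ and $s>d/p$, then for all sufficiently large $W$ and $L$,
$$\inf_{b\in\mathcal N_1(W,L)}\|f-b\|_{L^\infty([0,1]^d)}\le C\|f\|_{B^s_{p,q}}(WL)^{-2s/d}. \tag{11}$$
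For our $W$ and $L$, the square of this bound is $O(\psi_n)$. By (1), the term $V\log n/n$ is $O(\psi_n\log^2n)$.

**Part (a).** We have $u^*=f^*\mathbf e+O(h^2)$ and $\Gamma_h(f^*\mathbf e)=f^*$, and $\Gamma_h$ is Lipschitz uniformly in $h$. The claim follows from Lemma A.2 and (11).

**Part (b): the loss.** Take $K,g,\kappa$ from Lemma A.3, and let $m_0'=\bar g-\tau$ and $m_1'=\bar K-\tau$. For $\alpha\in(0,1/2]$, put
$$\nu=\frac{\kappa}{1-\alpha},\qquad\phi(z)=-\frac{\log(1-\nu z)}{\nu},$$
so that $\phi''=\nu(\phi')^2$. With $t_0=t-\alpha\phi(z)$ and $t_1=t+(1-\alpha)\phi(z)$, define
$$\Phi(t,z)=(1-\alpha)\,m_0(t_0)+\alpha\,m_1(t_1),\qquad\gamma(z)=(1-\alpha)\phi(z). \tag{12}$$

**Convexity.** Move along a line in the $(t,z)$ plane. Let $x$ and $y$ be the derivatives of $t_0$ and $\phi(z)$ along it; they are not both zero. The derivative of $t_1$ is $x+y$. The second derivatives of $t_0$ and $t_1$ are $-\alpha\nu y^2$ and $(1-\alpha)\nu y^2$. The second derivative of $\Phi$ along the line is therefore
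$$\big[(1-\alpha)g(t_0)+\alpha K(t_1)\big]x^2+2\alpha K(t_1)xy+\alpha\big[K(t_1)+\kappa\big(\bar K(t_1)-\bar g(t_0)\big)\big]y^2.$$

We have $t_1-t_0=\phi(z)$ and $|g'|\le g$. We can thus choose $z_0$, independently of $\alpha$, so that for $|z|\le z_0$,
$$g(t_0)\ge g(t_1)/2,\qquad\kappa|\bar g(t_1)-\bar g(t_0)|\le c_1g(t_1)/2.$$
By Lemma A.3, the second derivative is then at least
$$g(t_1)\Big[\Big(\frac14-\alpha C_1\Big)x^2-2\alpha C_1|xy|+\frac{\alpha c_1}{2}y^2\Big].$$
This is positive for a sufficiently small fixed $\alpha$. Hence $\nabla^2\Phi$ is positive definite on $\mathbb R\times Z$.

The decay in (S1) holds because $g$, $K$ and $\bar K-\bar g$ are Schwartz functions. Condition (S2) holds with $w=\mathbf e$. Condition (S3) holds because the entries of $\nabla^2\Phi(t,0)\mathbf e$ are linear combinations of $g$ and $K$, both of which have mean zero.

**Bias.** Given $X=x$, use the local coordinates
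$$\theta_0=\theta-\alpha h\phi(\zeta/h),\qquad\theta_1=\Gamma_h(u).$$
By (12), the conditional risk is a function of $\theta_0$ plus a function of $\theta_1$. Stationarity at $u^*(x)$ therefore gives
$$\tau=\int F\Big(\frac{\theta_1-f^*(x)-ht}{\sigma(x)}\Big)K(t)\,dt=F\Big(\frac{\theta_1-f^*(x)}{\sigma(x)}\Big)+O(h^r)$$
for every $r$, by Taylor's formula and the vanishing moments of $K$. Lemma A.1 gives $\theta_1-f^*(x)=O(h^2)$, and $F'(0)>0$. Hence
$$\sup_x|\Gamma_h(u^*(x))-f^*(x)|\le C_rh^r. \tag{13}$$

**Approximation.** Recall that $u^*=f^*\mathbf e+h\mathsf v(h/\sigma)$. Approximate $f^*$ and $\sigma$ by (11), and clip the approximation of $\sigma$ to $[1/2,2]$ with one more layer.

On $[1/2,2]$, each derivative of $y\mapsto h\mathsf v(h/y)$ is bounded uniformly in $h$. By (11) in dimension one, its coordinates can be approximated with error $O(W^{-2s})$ by networks of constant depth. Give each of these subnetworks a fixed fraction of the width. Composing them and placing them in parallel yields $u\in\mathcal N_2(W,L)$ with $\|u-u^*\|_\infty^2\le C\psi_n$. Lemma A.2, the Lipschitz property of $\Gamma_h$ and (13) prove (b). ∎

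To verify Remark 3.3, consider the one-output loss $h\,m_1((\theta-y)/h)$. The first two derivatives of its conditional risk agree with those of the check-loss risk up to $O(h^r)$, uniformly in $\theta$. The risk is thus strongly convex near $f^*(x)$. Outside that neighborhood, its derivative has the sign of $\theta-f^*(x)$ and is bounded away from zero. So (4) holds around a point within $O(h^r)$ of $f^*(x)$. Lemma A.2 uses only (4) and the Lipschitz property of the loss, and (11) completes the argument.

### A.4 Proof of Theorem 3.4

**Part (a).** Let $X$ be uniform on $\{\pm1\}^k$ and let $f^*=0$. Let $F_0$ be the unit-variance Gaussian distribution function with $F_0(0)=\tau$, and set
$$F_x(t)=F_0(t)+\delta\Big(x_1t^2+t^3\sum_{i=2}^kx_{i-1}x_i\Big)e^{-t^2}.$$
For a small fixed $\delta>0$ we have $F_x'\ge F_0'/2$. Each $F_x$ is then a distribution function satisfying the conditions on $F$ in Assumption 1.

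Write $u_h(x)=hv(x)$ with $v(x)=v_0+\sum_jx_jv_j$. By Lemma A.1, the pointwise minimizers are $O(h^2)$. Comparing $u_h$ with the zero map through (4) gives $v(x)=O(h)$. The box constraint is thus inactive.

Let $R_x$ be the conditional risk. By (3),
$$h^{-1}\nabla R_x(hv)=G_0(v)+x_1G_1(v)+\sum_{i=2}^kx_{i-1}x_i\,G_2(v).$$
Writing $D$ for the Jacobian, (3) also gives, uniformly for $v=O(h)$,
$$DG_0=F_0'(0)H+o(1),\quad G_1=h(\delta A\mathbf e+o(1)),\quad DG_1=O(h),\quad DG_2=h^2(3\delta A+o(1)).$$

We use the following identity. Let $\chi$ be a product of distinct coordinates of $X$ other than $X_j$, possibly empty. Pairing the two values of $X_j$ gives, for any smooth $G$,
$$\mathbb E[X_j\chi\,G(v(X))]=\mathbb E[\chi\,\overline{DG}]\,v_j, \tag{14}$$
where $\overline{DG}$ is the average of $DG$ over the segment joining the two values of $v(X)$.

Apply (14) to the first-order conditions $\mathbb E[X_j\nabla R_X(hv(X))]=0$. After cancelling squares, the product $X_jX_{i-1}X_i$ contains $X_j$ unless $i\in\{j,j+1\}$. With $v_{k+1}=0$, we obtain
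$$\big(F_0'(0)H+o(1)\big)v_j+O(h^2)\,v_{j+1}=
\begin{cases}-h\,(\delta A\mathbf e+o(1)),&j=1,\\ -h^2(3\delta A+o(1))\,v_{j-1},&2\le j\le k,\end{cases}$$
where the error factors multiplying vectors are matrices.

Put $T=H^{-1}A$. Eliminating backwards from $j=k$ and then substituting forwards gives
$$v_j=c_jh^{2j-1}\big(T^j\mathbf e+o(1)\big),\qquad c_j\ne0.$$
Let $\mathbf g=(1,\nabla\gamma(0))$. Applying (14) to the prediction yields
$$\mathbb E\big[X_j\Gamma_h(u_h(X))\big]=c_jh^{2j}\big(\mathbf g^\top T^j\mathbf e+o(1)\big). \tag{15}$$

The $k\times k$ matrix $T$ is invertible. By the Cayley–Hamilton theorem, the identity matrix is a linear combination of $T,\dots,T^k$. Since $\mathbf g^\top\mathbf e=1$, some $j\le k$ has $\mathbf g^\top T^j\mathbf e\ne0$. For this $j$ and small $h$, (15) and the Cauchy–Schwarz inequality give
$$\|\Gamma_h(u_h)\|\ge ch^{2j}\ge ch^{2k}.$$

**Part (b).** Let $m'=\bar\varphi-\tau$, where $\varphi$ is the logistic density. Write $z=(z_2,\dots,z_k)$ and $z_1=0$. Solve the Vandermonde system $\sum_{j=1}^ka_jj^{2i}=\mathbf 1\{i=0\}$, $0\le i<k$, and set
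$$\Phi(t,z)=\frac1k\sum_{j=1}^kj\,m\Big(\frac{t+z_j}{j}\Big),\qquad\gamma(z)=\sum_{j=2}^ka_jz_j.$$
This is a convex smoothing. It fits $\theta+\zeta_j$ at bandwidth $jh$ and predicts $\sum_ja_j(\theta+\zeta_j)$.

Let $\tilde X=(1,X)$. The coefficient error $\beta(h)$ of a single fit at bandwidth $h$ solves
$$\mathbb E\Big[\tilde X\int\big(F_X(\tilde X^\top\beta-ht)-\tau\big)\varphi(t)\,dt\Big]=0.$$
The left side is $C^{2k}$ in $(\beta,h)$ and even in $h$. It vanishes at $(0,0)$, where its derivative in $\beta$ is invertible. Hence $\beta(h)$ is an even $C^{2k}$ function near zero, with $\beta(0)=0$.

The $k$ fits differ from $f^*$ by $O(h^2)$, so together they satisfy the box constraint. By strict convexity they form $u_h$. Taylor's formula gives $\sum_ja_j\beta(jh)=O(h^{2k})$. ∎
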